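# Benders Decomposition for Residuals-Based Decision-Dependent DRO: Sharp Iteration Bounds in the Tolerance and the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Yu, and Bayraksan proposed a Benders decomposition with nonlinear cuts for residuals-based distributionally robust optimization (DRO) with decision-dependent uncertainty, and proved that it terminates. We determine its worst-case iteration count for bounded problem data, a Lipschitz regression model, and fixed numbers $d_z\ge1$ of decisions and $d_y\ge2$ of uncertain parameters. Suppose that the $n$ errors are i.i.d. with bounded density and bounded support, and that the residuals lie within $O(n^{-1/d_y})$ of them. With high probability, the number of iterations needed to reach gap $\varepsilon$, maximized over all instances with these residuals, has exact order
$$\varepsilon^{-d_z/2}+\big(n^{-2/d_y}\big)^{\gamma-d_z/2}\,\varepsilon^{-\gamma},\qquad \gamma=\sum_{j=1}^{d_z+d_y-1}2^{-\lceil j/d_z\rceil}<d_z .$$
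The lower bound uses a ReLU regression model and holds for every choice of trial points and dual solutions. It also bounds the number of subproblems that any randomized black-box method must solve. If the recourse problem is fixed in advance and the residuals themselves are i.i.d. with such a density, the upper bound holds with $(\log n/n)^2$ in place of $n^{-2/d_y}$. For the single-cut variant, this is sharp up to the logarithm.

**Key words.** Benders decomposition, decision-dependent uncertainty, empirical residuals, iteration complexity, lower bounds

## 1. Introduction

A firm that sets a price changes the demand it must later serve. To plan under such feedback, one can fit a regression model $\hat f_n(x,z)$ that predicts the uncertain parameters from the covariate $x$ and the decision $z$, and add the training residuals $\hat e^1,\dots,\hat e^n$ to the prediction to obtain scenarios. Zhu, Yu, and Bayraksan [20] place a Wasserstein ball around these scenarios and solve
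$$\min_{z\in\mathcal Z}\; c_z^\top z+\sup_{P}\ \mathbb E_{e\sim P}\big[H\big(z,\hat f_n(x,z)+e\big)\big].\tag{ER-D$^3$RO}$$
Here $H$ is the value of a second-stage linear program (LP), and $P$ ranges over the laws within 1-Wasserstein distance $\xi$ of the empirical law of the residuals.

Their algorithm keeps the regression model in the master problem and approximates $H$ by Benders cuts. These cuts are nonconvex in $z$, so each iteration requires a global optimization, and the number of iterations is a central measure of cost. Theorem 4.5 of [20] shows that this number is finite because the dual polyhedron has finitely many vertices. We ask how far that statement can be improved.

The answer depends on the sample size as well as on the tolerance. A nonsmooth regression model can steer the scenarios back and forth across the kinks of $H$, which creates a need for many cuts. Averaging over the residuals smooths these kinks, but only down to a resolution set by $n$. We quantify both effects.

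### 1.1. Related Work

Our results touch (i) decomposition under decision-dependent uncertainty, (ii) the complexity of cutting-plane methods, and (iii) convex approximation and smoothing.

The model of [20] extends the residuals-based DRO of [10]. Sun and Yu [18] embed nearest neighbors, trees, and ReLU networks in its sample average version, and prove finite convergence of a decomposition method for nearest neighbors. Rahimian and Mehrotra [17] prove finite convergence to an $\varepsilon$-optimal solution under decision-dependent ambiguity sets.

Quantitative bounds for methods with Lipschitz cuts come from covering the decision space [6, 11, 12, 19]. In our two-stage setting, this argument gives $O(\varepsilon^{-d_z})$ iterations. That exponent is sharp for general Lipschitz problems [8, 19]. Pirani [16] obtains half the relevant dimension as the exponent when the approximated convex function is smooth. These bounds do not improve as the number of scenarios grows. We obtain an exponent strictly below $d_z$ for nonsmooth models, the dependence on $n$, and matching lower bounds.

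Several of our tools are borrowed. The packing estimate in Lemma 3.3 belongs to the theory of polytope approximation begun by Dudley [5]. It uses Macbeath-type regions (see [2]) and Minty's parametrization of monotone sets [14], and we prove it in the form that we need. Smoothing by a density is standard (see [4]). For smoothing by a finite sample, we count connected sets of grid cubes, as in work on matchings [13] and lattice animals [3]. The black-box bound follows the hidden-perturbation method of [15].

### 1.2. Contributions

Throughout, the dimensions are fixed, $d_y\ge2$, the data are bounded, the regression model is Lipschitz, and master problems are solved exactly.

First, we bound the number of iterations by a constant times $\varepsilon^{-d_z/2}+\zeta^{\gamma-d_z/2}\varepsilon^{-\gamma}$, where $\zeta\le 1$ measures the roughness that remains after averaging over the residuals (Theorem 3.6).

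Second, we estimate $\zeta$. One can take $\zeta=\xi$ whenever the Wasserstein ball contains a density of bounded variation. For i.i.d. errors with bounded density and support, and residuals within $O(n^{-1/d_y})$ of them, one can take $\zeta=n^{-2/d_y}$ with high probability. This holds for all recourse problems at once and has no logarithmic factor.

Third, we construct instances that attain the resulting bound (Theorems 4.3 and 4.5). For one decision and three uncertain parameters, for example, the worst case is $\Theta(\varepsilon^{-1/2}+n^{-1/4}\varepsilon^{-7/8})$ iterations. In general, the exponent changes at $\varepsilon\asymp n^{-2/d_y}$. For $d_y\ge3$, this is the square of the Wasserstein concentration rate [7] used to calibrate the radius in [20].

These hard instances are built after the residuals are seen. Our fourth contribution shows that the order matters. If the LP is fixed first and the residuals are i.i.d. with bounded density and support, the threshold falls to at most $(\log n/n)^2$. We match this up to the logarithm for the single-cut variant only.

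## 2. Problem Formulation

### 2.1. Preliminaries and Setting

Fix the covariate $x$ and write $f(z):=\hat f_n(x,z)$, $d:=d_z$, and $m:=d_y\ge2$. The second stage is
$$H(z,y):=\min_\omega\{q^\top\omega:\ W\omega\ge T(z)y+h(z)\},$$
with $T$ and $h$ affine. Let $\Pi:=\{\pi\ge0:W^\top\pi=q\}$ and $b_\pi(z,y):=\pi^\top(T(z)y+h(z))$.

**Assumption 2.1.** The second-stage problem and its dual are feasible for all $z\in\mathcal Z$ and $y\in\mathbb R^m$.

This is the recourse assumption of [20]. Under it, $H=\max_\pi b_\pi$ on $\mathcal Z\times\mathbb R^m$, where $\pi$ runs over the vertices of $\Pi$. Put $\Lambda(z):=\max_\pi\|T(z)^\top\pi\|_\infty$, over the same vertices. We use the $\ell_1$ transport cost. Eliminating the auxiliary variables of [20, Proposition 4.3] by LP duality turns (ER-D$^3$RO) into
$$v^*:=\min_{z\in\mathcal Z}F(z),\qquad F(z):=\Phi(z,f(z)),$$
where
$$\Phi(z,y):=c_z^\top z+\xi\Lambda(z)+\Psi(z,y),\qquad \Psi(z,y):=\frac1n\sum_{k=1}^nH(z,y+\hat e^k).$$

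An absolute tolerance is meaningful only after the data are normalized.

**Assumption 2.2.** There is $K\ge1$ such that:

(a) $\mathcal Z$ is nonempty and compact, $f$ is $K$-Lipschitz on $\mathcal Z$, and $\|z\|,\|f(z)\|\le K$ there;

(b) $\|c_z\|$, $\xi$, and $\frac1n\sum_k\|\hat e^k\|$ are at most $K$;

(c) for each vertex $\pi$, all nonconstant coefficients of the polynomial $b_\pi$ have absolute value at most $K$.

The set $\mathcal Z$ need not be convex, and neither the size of the LP nor that of the regression model is restricted. Assumptions 2.1 and 2.2 are in force throughout.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $[n]:=\{1,\dots,n\}$. The second difference of a function $U$ is
$$\square_vU(y):=U(y+v)+U(y-v)-2U(y).$$
Positive constants $C,c$ may change from line to line. They depend only on $d$, $m$, and the constants $K,K',B,\mu$ of the assumptions in use. The symbol $\asymp$ means equality up to such constants. Finally,
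$$D:=d+m-1,\qquad\gamma:=\sum_{j=1}^D2^{-\lceil j/d\rceil},\qquad\mathcal N(\varepsilon,\zeta):=\varepsilon^{-d/2}+\zeta^{\gamma-d/2}\varepsilon^{-\gamma}.$$
Since $m\ge2$, we have $d/2<\gamma<d$.

### 2.2. Decomposition Algorithm

We recall [20, Algorithm 4.1]. It starts with no cuts, so $z^1\in\mathcal Z$ is arbitrary and $\mathrm{LB}_1=-\infty$. For $t\ge2$, it finds a minimizer $z^t$ and the optimal value $\mathrm{LB}_t$ of
$$\min_{z\in\mathcal Z}\ c_z^\top z+\xi\Lambda(z)+\frac1n\sum_{k=1}^n\max_{s<t}\,b_{\pi^{k,s}}\big(z,f(z)+\hat e^k\big).\tag{MP}$$
In every iteration, it computes for each $k$ a vertex $\pi^{k,t}$ attaining $H(z^t,f(z^t)+\hat e^k)$, and sets $\mathrm{UB}_t:=\min_{s\le t}F(z^s)$. The single-cut variant takes the maximum in (MP) outside the average.

Given $\varepsilon\in(0,1]$, let $N$ be the first $t$ with $\mathrm{UB}_t-\mathrm{LB}_t\le\varepsilon$. The other stopping test in [20] is the special case of zero gap. Unless we say otherwise, our results hold for both variants and every way of breaking ties.

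## 3. Upper Bounds

We first state the smoothing property that governs the iteration count. Section 3.3 verifies it in three settings.

**Assumption 3.1.** There are $K'\ge1$ and $\zeta\ge0$ such that $\square_v[\Psi(z,\cdot)](f(z))\le K'(\|v\|^2+\zeta)$ for all $z\in\mathcal Z$ and $v\in\mathbb R^m$.

Because $H(z,\cdot)$ is Lipschitz, this always holds with $\zeta=1$ and a suitable $K'$. We may therefore assume $\zeta\le1$.

### 3.1. Counting Cuts in a Small Cell

Put $u_s:=(z^s,f(z^s))$ and $F_s:=F(z^s)$. Let $\Lambda_s$ be an affine piece of $\Lambda$ that is active at $z^s$. Define the aggregated cut and its gradient by
$$\ell_s(z,y):=c_z^\top z+\xi\Lambda_s(z)+\frac1n\sum_kb_{\pi^{k,s}}(z,y+\hat e^k),\qquad g_s=(g_s^z,g_s^y):=\nabla\ell_s(u_s).$$
Then $\ell_s\le\Phi$ on $\mathcal Z\times\mathbb R^m$, $\ell_s(u_s)=F_s$, and $\ell_s$ is affine in each of $z$ and $y$. There is $L\ge1$, depending only on $d,m,K$, that bounds $\|g_s\|$, $\|\nabla^2\ell_s\|$, and the Lipschitz constant of $H(z,\cdot)$.

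Fix $\theta:=1/400$. Call a set $I$ of iterations a *$\delta$-chain* if, for $s,t\in I$,
$$\langle g_s,u_t-u_s\rangle\le L\|u_t-u_s\|^2+\begin{cases}-\delta,&s<t,\\ \theta\delta,&s>t.\end{cases}\tag{3.1}$$
Subsets of a $\delta$-chain are $\delta$-chains.

**Lemma 3.2.** The set $[N-1]$ can be partitioned into chains, with at most $800$ $\delta$-chains for each $\delta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$. Only values $\delta\le C$ occur.

*Proof.* For $s<t<N$, we have $\ell_s(u_t)\le\mathrm{LB}_t\le\min\{v^*,F_s-\varepsilon\}$. Hence
$$\ell_s(u_t)-\ell_s(u_s)\le-\max\{\varepsilon,F_s-v^*\}.$$
For all $s,t$, we also have $\ell_s(u_t)-\ell_s(u_s)\le F_t-F_s$. Group the iterations by the condition $\max\{\varepsilon,F_s-v^*\}\in[\delta,2\delta)$. Split each group into $2/\theta$ parts on which $F_s$ varies by at most $\theta\delta$. Taylor's formula gives (3.1) on each part. Finally, $F_s-v^*\le\ell_s(u_s)-\ell_s(z^*,f(z^*))\le C$ for a minimizer $z^*$. ∎

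The next lemma is a packing estimate for inexact subgradients. For a convex function $\varphi$ with conjugate $\varphi^*$, let
$$\Delta(w,p):=\varphi(w)+\varphi^*(p)-\langle w,p\rangle\ge0.$$
This quantity is convex in each argument and vanishes exactly when $p\in\partial\varphi(w)$. It satisfies
$$\Delta(w,p')+\Delta(w',p)=\Delta(w,p)+\Delta(w',p')+\langle w-w',p-p'\rangle.\tag{3.2}$$

**Lemma 3.3.** Let $\varphi:\mathbb R^D\to\mathbb R$ be convex and $K_1$-Lipschitz, and let $\eta\in(0,1]$. Let $(w_s,p_s)_{s\in I}$ be a finite family with
$$\Delta(w_s,p_s)\le\eta,\qquad\langle p_s-p_t,w_s-w_t\rangle\ge50\eta\quad(s\ne t).$$
Suppose that, for each $R\in(0,1]$, the points $w_s$ are covered by at most $K_1R^{-d}$ balls of radius $R$. Then $|I|\le C\eta^{-\gamma}$, where $C$ depends only on $d$, $D$, and $K_1$.

*Proof.* Define the convex sets
$$G_s:=\{p:\Delta(w_s,p)\le2\eta\}\subseteq K_1\mathbb B,\qquad S_s:=\{v:|\langle v,p-p'\rangle|\le\eta\ \ \forall p,p'\in G_s\}.$$

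*Step 1: $\Delta\le3\eta$ on $(w_s+S_s)\times G_s$.* Take $v\in S_s$, $p_0\in\partial\varphi(w_s)$, and $p_1\in\partial\varphi(w_s+v)$. By (3.2), $\Delta(w_s,p_1)\le a:=\langle v,p_1-p_0\rangle$. If $a>2\eta$, convexity puts $p_0+(2\eta/a)(p_1-p_0)$ in $G_s$, contradicting $v\in S_s$. Thus $p_1\in G_s$. For $p\in G_s$, (3.2) now gives
$$\Delta(w_s+v,p)\le\Delta(w_s,p)+\langle v,p_1-p\rangle\le3\eta.$$

*Step 2: disjointness.* For $R\in(0,1]$, we claim that the sets
$$Y_s:=w_s+\tfrac12(S_s\cap R\mathbb B)+\tfrac R2(p_s+G_s)$$
are pairwise disjoint. Otherwise $w+Rp=w'+Rp'$ for some $w\in w_s+\frac12S_s$ and $p\in\frac12(p_s+G_s)$, and some $w',p'$ of the same form with index $t\ne s$. Then $\langle w-w',p-p'\rangle\le0$. By Step 1 and (3.2),
$$\Delta(w,p')+\Delta(w',p)\le6\eta.$$

A second difference of $\Delta$ in one argument does not depend on the other argument. Apply this to the points $w_s,\,w,\,2w-w_s$, and then to $p_t,\,p',\,2p'-p_t$. Using Step 1 and $\Delta\ge0$, we obtain
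$$\Delta(w_s,p')\le2\Delta(w,p')+4\eta,\qquad\Delta(w_s,p_t)\le2\Delta(w_s,p')+3\eta.$$
Hence $\Delta(w_s,p_t)\le4\Delta(w,p')+11\eta$, and symmetrically for $\Delta(w_t,p_s)$. Therefore
$$\langle p_s-p_t,w_s-w_t\rangle\le\Delta(w_s,p_t)+\Delta(w_t,p_s)\le46\eta,$$
a contradiction.

*Step 3: volumes.* By John's theorem [9], a translate of $G_s$ lies between $\mathcal E$ and $D\mathcal E$ for some centered, possibly degenerate, ellipsoid $\mathcal E$. Let $b_{s,1},\dots,b_{s,D}$ be its semiaxes. In its principal axes, $G_s$ contains a box with half-sides $b_{s,j}/\sqrt D$. The set $S_s\cap R\mathbb B$ contains the box with half-sides $\min\{R,\eta/b_{s,j}\}/(2D^2)$, where $\eta/0:=\infty$. Thus $Y_s$ contains the corresponding sum of boxes. It also lies in $w_s+(1+K_1)R\mathbb B$. Comparing volumes and using the cover gives
$$\sum_{s\in I}R^d\prod_{j=1}^D\Big(\min\Big\{1,\frac{\eta}{Rb_{s,j}}\Big\}+b_{s,j}\Big)\le C.\tag{3.3}$$

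*Step 4: averaging over scales.* Let $J:=\lfloor D/d\rfloor$, $\sigma_i:=\eta^{2^{-i}}$, and $\psi_i(b):=\min\{1,\sigma_i/b\}+b$. Take the weights $\nu_0:=2^{-J}$ and $\nu_i:=2^{i-1-J}$ for $i\in[J]$, which sum to one. We claim that
$$\prod_{i=0}^J\psi_i(b)^{\nu_i}\ge\sigma_{J+1}\qquad\text{for all }b\ge0.$$
There are three cases.

- If $b\ge\sigma_{J+1}$, use $\psi_i\ge b$ for all $i$.
- If $b\le\sigma_1$, use $\psi_0\ge\sqrt\eta$ and $\psi_i\ge1$ for $i\ge1$.
- If $\sigma_j\le b\le\sigma_{j+1}$ with $j\in[J]$, use $\psi_i\ge b$ for $i<j$, $\psi_j\ge\sigma_j/b$, and $\psi_i\ge1$ for $i>j$. Since $\sum_{i<j}\nu_i=\nu_j$, the product is at least $\sigma_j^{\nu_j}=\sigma_{J+1}$.

Now average (3.3) over $R=\eta/\sigma_i$ with weights $\nu_i$. By the arithmetic-geometric mean inequality, each $s$ contributes at least $\eta$ raised to the power
$$d\sum_{i=0}^J\nu_i(1-2^{-i})+D2^{-J-1}=d(1-2^{-J})+(D-Jd)2^{-J-1}=\gamma.\qquad∎$$

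The points $u_s$ lie in $\mathbb R^{D+1}$, and the cuts are not affine. However, a chain lies close to one level set of $\Phi$. We use this to remove one dimension and to absorb the bilinear terms.

**Lemma 3.4.** Let $\sigma\ge\sqrt\delta$. If $I$ is a $\delta$-chain on which both $\{u_s\}$ and $\{g_s\}$ have diameter at most $\sigma$, then $|I|\le C(\sigma^2/\delta)^\gamma$.

*Proof.* Since $f$ is Lipschitz, we have the following covering property: any set of points $u_s$ of diameter at most $r$ splits into $C(r/r')^d$ sets of diameter at most $r'\le r$.

*Step 1: large gradients.* Suppose that both diameters are at most $r\ge\sqrt\delta$ and that $\|g_s\|\ge4Lr$ on $I$. We show that $|I|\le C(r^2/\delta)^\gamma$.

Choose orthonormal coordinates in which one of the $u_s$ is the origin and its gradient is $(0,-A)$, with $A\ge4Lr$. Write $u_s=(w_s,\tau_s)\in\mathbb R^D\times\mathbb R$ and $g_s=(g'_s,-A_s)$. Then $A/A_s\in[\frac12,2]$, and $p_s:=(A/A_s)g_s'$ has norm at most $2r$. Multiplying (3.1) by $A/A_s$ gives
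$$E_{st}:=A(\tau_s-\tau_t)+\langle p_s,w_t-w_s\rangle\le2L\|u_t-u_s\|^2+\begin{cases}-\delta/2,&s<t,\\2\theta\delta,&s>t.\end{cases}\tag{3.4}$$

Apply (3.4) in the order for which $\tau_s\ge\tau_t$. Use $\|u_t-u_s\|^2\le r(\|w_t-w_s\|+|\tau_t-\tau_s|)$ and $2r\le 2Lr\le A/2$. This yields
$$|\tau_t-\tau_s|\le2\|w_t-w_s\|+4\theta\delta/A\le2\|w_t-w_s\|+\theta\sqrt\delta/L.$$
Consequently $2L\|u_t-u_s\|^2\le18L\|w_t-w_s\|^2+\theta\delta$.

Set $\tilde\tau_s:=A\tau_s+18L\|w_s\|^2$ and $\tilde p_s:=p_s+36Lw_s$. Then
$$\tilde\tau_s+\langle\tilde p_s,w_t-w_s\rangle-\tilde\tau_t=E_{st}-18L\|w_t-w_s\|^2.$$
This is at most $3\theta\delta$ for all $s,t$, and at most $(\theta-\frac12)\delta$ for $s<t$. Hence the $38Lr$-Lipschitz convex function
$$\varphi(w):=\max_{s\in I}\{\tilde\tau_s+\langle\tilde p_s,w-w_s\rangle\}$$
satisfies $\Delta(w_s,\tilde p_s)\le3\theta\delta$. Moreover, for $s\ne t$,
$$\langle\tilde p_s-\tilde p_t,w_s-w_t\rangle\ge(\tfrac12-4\theta)\delta\ge150\theta\delta.$$
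Apply Lemma 3.3 to $r^{-2}\varphi(r\,\cdot)$ and the pairs $(w_s/r,\tilde p_s/r)$, with $\eta=3\theta\delta/r^2$. Its covering hypothesis follows from the covering property above.

*Step 2: all gradients.* Step 1 with $r=\sigma$ handles the indices with $\|g_s\|\ge4L\sigma$.

Next let $r=2^{-i}\sigma\ge\sqrt\delta$ with $i\ge1$. The indices with $4Lr\le\|g_s\|<8Lr$ split into $C(\sigma/r)^d$ chains to which Step 1 applies. They therefore number at most $C2^{-i(2\gamma-d)}(\sigma^2/\delta)^\gamma$. This is summable in $i$ because $2\gamma>d$.

The remaining indices have $\|g_s\|<8L\sqrt\delta$. By (3.1), their points $u_s$ are at least $\sqrt\delta/(9L)$ apart. Hence there are at most $C(\sigma/\sqrt\delta)^d\le C(\sigma^2/\delta)^\gamma$ of them. ∎

### 3.2. Iteration Bound

The pairs $(u_s,g_s)$ have $2(d+m)$ coordinates. Smoothing makes them behave like a $d$-dimensional set at all scales above $\sqrt\zeta$.

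**Lemma 3.5.** Suppose Assumption 3.1 holds, and let $\sigma>0$ satisfy $\sqrt\zeta\le\sigma\le C$. Then $[N]$ can be partitioned into at most $C\sigma^{-d}$ sets, on each of which $\{u_s\}$ and $\{g_s\}$ have diameter at most $C\sigma$.

*Proof.* Enlarge $L$ so that $L\ge K'$. Fix $s,t$ and put
$$a:=\|g_s^y-g_t^y\|,\qquad b:=\|z^s-z^t\|,\qquad B_{st}:=F_t-\ell_s(u_t)\ge0.$$
Since $\Phi(z^t,f(z^t)-v)\ge F_t-\langle g_t^y,v\rangle$, Assumption 3.1 gives
$$\ell_s(u_t)+\langle\nabla_y\ell_s(u_t),v\rangle\le\Phi(z^t,f(z^t)+v)\le F_t+\langle g_t^y,v\rangle+L(\|v\|^2+\zeta).$$
Optimizing over $v$ shows that $\|\nabla_y\ell_s(u_t)-g_t^y\|^2\le4L(B_{st}+L\zeta)$. Also $\|\nabla_y\ell_s(u_t)-g_s^y\|\le Lb$. Thus
$$a^2\le8L(B_{st}+L\zeta)+2L^2b^2.$$

On the other hand, Taylor's formula and $\|f(z^s)-f(z^t)\|\le Kb$ give
$$B_{st}\le B_{st}+B_{ts}\le\langle g_s^z-g_t^z,z^s-z^t\rangle+Kab+2L(1+K^2)b^2.$$
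Combine the last two displays and use $8LKab\le a^2/2+32L^2K^2b^2$. For a suitable constant $C_1$ and $\chi_s:=g_s^z+C_1z^s$, we obtain
$$a^2+b^2\le16L\langle\chi_s-\chi_t,z^s-z^t\rangle+16L^2\zeta.$$
It follows that $a^2+b^2\le C(\|\chi_s-\chi_t\|^2+\zeta)$.

The vectors $\chi_s$ lie in a bounded subset of $\mathbb R^d$. Split them into $C\sigma^{-d}$ sets of diameter at most $\sigma$. On each set we have $a,b\le C\sigma$, and hence also $\|u_s-u_t\|\le C\sigma$ and $\|g_s^z-g_t^z\|\le C\sigma$. ∎

**Theorem 3.6 (Iteration bound).** Suppose Assumptions 2.1, 2.2, and 3.1 hold. Then $N\le C\,\mathcal N(\varepsilon,\zeta)$. In particular, $N\le C\varepsilon^{-\gamma}$ under Assumptions 2.1 and 2.2 alone.

*Proof.* Apply Lemmas 3.5 and 3.4 with $\sigma=\sqrt{\zeta+\delta}$. A $\delta$-chain then has at most $C\sigma^{-d}(\sigma^2/\delta)^\gamma\le C\mathcal N(\delta,\zeta)$ elements. Sum over the chains of Lemma 3.2, using $\mathcal N(2^i\varepsilon,\zeta)\le2^{-id/2}\mathcal N(\varepsilon,\zeta)$. ∎

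### 3.3. Smoothing by the Residuals

Our first estimate of $\zeta$ requires no independence. It applies, for example, when the ambiguity set contains a nondegenerate Gaussian error law.

**Proposition 3.7.** Suppose the Wasserstein ball contains a law with a density $p$ such that $\int|p(e+v)-p(e)|\,de\le B\|v\|$ for all $v$. Then Assumption 3.1 holds with $\zeta=\xi$. In particular, $N\le C\varepsilon^{-d/2}$ whenever $\varepsilon\ge\xi$.

*Proof.* The function $U(y):=\int H(z,y+e)p(e)\,de$ differs from $\Psi(z,y)$ by at most $L\xi$. Its gradient $\int\nabla_yH(z,e)p(e-y)\,de$ is $LB$-Lipschitz. Hence $\square_v[\Psi(z,\cdot)]\le LB\|v\|^2+4L\xi$. ∎

Independent errors smooth at a finer scale.

**Assumption 3.8.** The errors $e^1,\dots,e^n$ are i.i.d., with a density that is at most $B\ge1$ and vanishes outside $B\mathbb B$.

We will use the following fact. For a smooth convex function $\phi$ on $\mathbb R$, integrating $\square_R\phi(t)=\int_0^R\!\int_0^R\phi''(t+r-r')\,dr\,dr'$ gives
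$$\int_a^b\square_R\phi(t)\,dt\le R^2\big(\phi'(b+R)-\phi'(a-R)\big).\tag{3.5}$$

**Proposition 3.9 (Uniform smoothing).** Suppose Assumption 3.8 holds and put $\rho:=n^{-1/m}$. With probability at least $1-Cn\exp(-n^{1/m})$,
$$\frac1n\sum_{k=1}^n\square_vU(\hat e^k)\le C(\|v\|^2+\rho^2)$$
simultaneously for all $v$, all convex $L$-Lipschitz functions $U$ on $\mathbb R^m$, and all residuals with $\max_k\|\hat e^k-e^k\|\le B\rho$. On this event, every instance with such residuals satisfies Assumption 3.1 with $\zeta=n^{-2/m}$.

*Proof.* *Step 1: connected sets carry few errors.* Tile $\mathbb R^m$ by closed cubes of side $\rho$, each of volume $1/n$. At most $Cn$ of them meet $B\mathbb B$. A set of $s$ cubes with connected union is traced by a walk of $2(s-1)$ steps between touching cubes. Hence at most $Cn\,9^{ms}$ such sets meet $B\mathbb B$.

A fixed set of $s$ cubes contains more than $B_1s$ errors with probability at most $(3B/B_1)^{B_1s}$, provided $B_1\ge3B$. Choose the constant $B_1$ so that this is at most $9^{-ms}\exp(-s)$. With the stated probability, every connected set of $s\ge1/\rho$ cubes then contains at most $B_1s$ errors.

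Let $\Gamma$ be compact and connected, with a coordinate projection of length at least one. The cubes meeting $\Gamma+(r+B\rho)\mathbb B$ form such a connected set. Therefore, for all $r\ge0$,
$$\frac1n\#\{k:\hat e^k\in\Gamma+r\mathbb B\}\le B_1\operatorname{vol}\big(\Gamma+(r+(B+\sqrt m)\rho)\mathbb B\big).\tag{3.6}$$

*Step 2: level sets of partial derivatives are connected.* The case $\|v\|\ge1$ follows from the Lipschitz bound, so let $\|v\|\le1$. By mollification, we may assume that $U$ is smooth. Put $\tilde U:=U+\frac12\|\cdot\|^2$ and $B':=2B+1$. For $j\in[m]$ and $|t|\le B'+L$, let
$$\Gamma_{j,t}:=\{y:\ \partial_j\tilde U(y)=t,\ \ |y_i|\le B'\ \ \forall i\ne j\}.$$
The function $\partial_j\tilde U$ is continuous, is strictly increasing in $y_j$, and differs from $y_j$ by at most $L$. Thus $\Gamma_{j,t}$ is a continuous graph over $[-B',B']^{m-1}$ and lies in a fixed cube. Since $m\ge2$, (3.6) applies to it.

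By convexity,
$$\square_vU(\hat e^k)\le\square_v\tilde U(\hat e^k)\le\|v\|\sum_j\big|\partial_j\tilde U(\hat e^k+v)-\partial_j\tilde U(\hat e^k-v)\big|.$$
If $t$ lies between these two values of $\partial_j\tilde U$, then the segment $[\hat e^k-v,\hat e^k+v]$ meets $\Gamma_{j,t}$. Put $R:=\|v\|+(B+\sqrt m)\rho$. By (3.6) and Fubini's theorem,
$$\frac1n\sum_k\square_vU(\hat e^k)\le B_1\|v\|\sum_j\int_{|t|\le B'+L}\operatorname{vol}(\Gamma_{j,t}+R\mathbb B)\,dt\le B_1\|v\|\sum_j\int_Q\operatorname*{osc}_{y+R\mathbb B}\partial_j\tilde U\;dy,$$
where $Q$ is a fixed cube and $\operatorname{osc}$ denotes maximum minus minimum.

*Step 3: total oscillation.* Let $v_1,\dots,v_m$ be the coordinate vectors scaled to length $2\sqrt mR$, and let $S(y):=\sum_i\square_{v_i}\tilde U(y)$. The difference between $\tilde U$ and its tangent at $y$ is convex and nonnegative. It is at most $S(y)$ at the points $y\pm v_i$, and hence on $y+2R\mathbb B$. Its gradient therefore has norm at most $S(y)/R$ on $y+R\mathbb B$.

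So each oscillation is at most $2S(y)/R$, while (3.5) gives $\int_QS\le CR^2$. The average in question is thus at most $C\|v\|R\le C(\|v\|^2+\rho^2)$.

For the last assertion, take $U=H(z,f(z)+\cdot)$. ∎

If the LP does not depend on the sample, only a finite-dimensional family of functions $U$ must be controlled.

**Proposition 3.10.** Fix $\mathcal Z$ and the second-stage problem. Suppose that $n\ge2$ and that the residuals themselves satisfy Assumption 3.8. With probability at least $1-1/n$, Assumption 3.1 holds with $\zeta=(\log n/n)^2$ for every $f$ satisfying Assumption 2.2.

*Proof.* It suffices to treat $(z,y,v)\in\mathcal Z\times K\mathbb B\times\mathbb B$. The variables $X_k:=\square_v[H(z,\cdot)](y+\hat e^k)$ are i.i.d. with values in $[0,b]$, where $b:=2L\|v\|$. Applying (3.5) to mollifications, along lines parallel to $v$, gives $\mathbb EX_k\le C\|v\|^2$.

For $v\ne0$, we have $\mathbb E\exp(X_k/b)\le\exp(2\mathbb EX_k/b)$. Hence
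$$\frac1n\sum_kX_k\le2\mathbb EX_1+\frac{bt}n$$
with probability at least $1-\exp(-t)$. Take $t=C\log n$ and a union bound over an $n^{-2}$-net, which has at most $Cn^{2(d+2m)}$ points. Each $X_k$ is $C$-Lipschitz in $(z,y,v)$. So, for all parameters, the average is at most $C(\|v\|^2+\|v\|\log n/n+n^{-2})$, which proves the claim. ∎

## 4. Lower Bounds

We now construct instances that attain these bounds. In all of them, $\mathcal Z=[0,1]^d$, $c_z=0$, and $T$ is constant. Thus $\Lambda$ is constant, and the radius $\xi\in[0,K]$ can be arbitrary. The model $f$ is continuous and piecewise linear, so it is a ReLU network [1]. We write $y'$ for the first $m-1$ coordinates of $y\in\mathbb R^m$.

### 4.1. Construction

We start with two polyhedral functions and a regression model that visits every combination of their pieces.

**Lemma 4.1.** Let $\kappa\in(0,1/16]$ and $\varsigma\in[0,1]$. There are convex polyhedral functions $\varphi_0$ on $\mathbb R^d$ and $\varphi_1$ on $\mathbb R^{m-1}$, with affine pieces indexed by $\mathcal L_0$ and $\mathcal L_1$, and a piecewise linear $\sqrt m$-Lipschitz map $f^\circ:[0,1]^d\to[0,2\sqrt\kappa]^{m-1}$, with the following properties.

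(a) Both functions vanish at $0$. The partial derivatives of $\varphi_0$ lie in $[0,1]$, and those of $\varphi_1$ lie in $[0,\varsigma]$. If $\varsigma=0$, then $\varphi_1$ has one piece.

(b) For each $l=(l^0,l^1)\in\mathcal L:=\mathcal L_0\times\mathcal L_1$, there is a *test point* $\bar z^l\in[0,1]^d$. Piece $l^0$ exceeds all other pieces of $\varphi_0$ by at least $\kappa$ at $\bar z^l$. Piece $l^1$ exceeds all other pieces of $\varphi_1$ by at least $\kappa$ at $f^\circ(\bar z^l)$.

(c) $|\mathcal L|\ge c\,\mathcal N(\kappa,\varsigma^2)$.

(d) At each $z\in[0,1]^d$, at least two pieces of $\varphi_0$ are within $16\kappa$ of $\varphi_0(z)$.

*Proof.* For $j\le d$, put $r_j:=1$ and $\varsigma_j:=1$. For $d<j\le D$, put $\varsigma_j:=\varsigma$. Define recursively
$$M_j:=\max\big\{1,\big\lfloor\sqrt{\varsigma_jr_j/(4\kappa)}\big\rfloor\big\},\qquad r_{j+d}:=\frac{r_j}{2M_j}.$$
For $i=0,\dots,M_j-1$, let
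$$\beta_{j,i}(t):=\varsigma_j\Big(\frac{i\,t}{M_j}-\frac{r_j\,i(i+1)}{2M_j^2}\Big),\qquad I_{j,i}:=\frac{r_j}{M_j}\Big[i+\frac14,\,i+\frac34\Big],$$
and put $\phi_j:=\max_i\beta_{j,i}$. We have
$$\beta_{j,i}(t)-\beta_{j,i-1}(t)=\frac{\varsigma_j}{M_j}\Big(t-\frac{r_j\,i}{M_j}\Big).$$
So if $M_j\ge2$, then $\beta_{j,i}$ exceeds the other pieces on $I_{j,i}$ by at least $\varsigma_jr_j/(4M_j^2)\ge\kappa$. Set
$$\varphi_0(z):=\sum_{j\le d}\phi_j(z_j),\qquad\varphi_1(y'):=\sum_{j>d}\phi_j(y_{j-d}).$$
This gives (a). Since $M_1\ge\max\{2,1/(4\sqrt\kappa)\}$, a piece of $\phi_1$ adjacent to the active one is within $M_1^{-2}\le16\kappa$ of it on $[0,1]$. This gives (d).

Next put $w_j(z):=z_j$ for $j\le d$, and
$$w_{j+d}(z):=\operatorname{dist}\Big(w_j(z)-\frac{r_j}{4M_j},\ \frac{r_j}{M_j}\mathbb Z\Big),\qquad f^\circ:=(w_{d+1},\dots,w_D).$$
The map taking $w_j$ to $w_{j+d}$ is 1-Lipschitz and has range $[0,r_{j+d}]\subseteq[0,2\sqrt\kappa]$. It maps each $I_{j,i}$ onto this whole range. Given indices $i_1,\dots,i_D$, we can therefore choose values $w_j\in I_{j,i_j}$ consistently, working backward along each residue class of $j$ modulo $d$. This proves (b).

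Finally, $|\mathcal L|=\prod_jM_j$, and $M_j\asymp\kappa^{-1/2}$ for $j\le d$. This proves (c) if $\varsigma\le\sqrt\kappa$. Otherwise put $X:=\varsigma/\sqrt\kappa>1$. Induction on $a=\lceil j/d\rceil\ge2$ gives
$$\varsigma r_j/\kappa\asymp X^{2^{2-a}},\qquad M_j\asymp X^{2^{1-a}}.$$
Hence $|\mathcal L|\asymp\kappa^{-d/2}X^{2\gamma-d}=\varsigma^{2\gamma-d}\kappa^{-\gamma}$. ∎

To defeat the averaging, we will place a copy of $\varphi_1$ at each of many well-separated residuals. Convexity allows slopes proportional to the separation.

**Assumption 4.2.** All residuals have norm at most $B\ge1$. There are $\rho,\mu\in(0,1]$ and a set $E$ of residual values, pairwise at distance at least $\rho$, such that $\hat e^k\in E$ for at least $\mu n$ indices $k$.

Every list of residuals satisfies this with $\mu=1$ and some $B$ and $\rho$. Zero residuals satisfy it with $\rho=1$.

### 4.2. Iteration and Black-Box Lower Bounds

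A *black-box method* knows $\mathcal Z$, $c_z$, $f$, $\xi$, $\Lambda$, and the residuals. It accesses the second stage only by submitting points $(z,y)\in\mathcal Z\times\mathbb R^m$, which need not be scenarios. For each point it receives the function $b_\pi$ of the first optimal vertex $\pi$ in a fixed order.

**Theorem 4.3 (Lower bound).** Suppose Assumption 4.2 holds, $\varepsilon\in(0,1]$, and $K\ge K_0(d,m,B)$. Among the instances that have these residuals and satisfy Assumptions 2.1 and 2.2, there are the following.

(a) There is an instance on which any multi-cut or single-cut master problem with value at least $v^*-\varepsilon$ uses at least $c\,\mathcal N(\varepsilon,\rho^2)$ dual vectors for some scenario. The dual vectors may be arbitrary points of $\Pi$. In particular, $N\ge c\,\mathcal N(\varepsilon,\rho^2)$.

(b) There is a finite family of instances, differing only in the second stage, with the following property. On some member, any given randomized black-box method with at most $Q$ queries returns an $\varepsilon$-optimal decision with probability at most $C(Q+1)/\mathcal N(\varepsilon,\rho^2)$.

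*Proof.* Put $\kappa:=4\varepsilon/\mu$. We may assume $\kappa\le1/16$, since otherwise $\mathcal N(\varepsilon,\rho^2)\le C$. Apply Lemma 4.1 with
$$\varsigma:=\begin{cases}\rho/(4B\sqrt m),&\text{if }\rho\ge48\sqrt{mB\kappa},\\0,&\text{otherwise.}\end{cases}$$
In both cases, $|\mathcal L|\ge c\,\mathcal N(\varepsilon,\rho^2)$.

*Step 1: the second stage.* For $a\in E$, define
$$V_a(y):=\frac1B\Big(\langle a,y\rangle-\frac12\|a\|^2\Big)-2y_m+\varphi_1(y'-a').$$
Set
$$V:=\max_{a\in E}V_a,\qquad H(z,y):=V\big(y',\,y_m-\varphi_0(z)\big).$$
The coefficient of $\varphi_0(z)$ in the term indexed by $a$ is $2-a_m/B\in[1,3]$. Replacing $\varphi_0$ and $\varphi_1$ in this term by their pieces $l^0$ and $l^1$ gives an affine function $b_{a,l}$, whose nonconstant coefficients are at most $3$ in absolute value. Moreover, $H=\max_{a,l}b_{a,l}$.

Thus $H$ is the value of the LP $\min\{\omega:\omega\ge b_{a,l}(z,y)\ \forall a,l\}$. Its dual set $\Pi$ consists of the probability vectors on $E\times\mathcal L$.

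*Step 2: the regression model.* The function $\bar V(y):=\frac1n\sum_kV(y+\hat e^k)$ is polyhedral. It is 2-Lipschitz in $y'$ and has slope at most $-1$ in $y_m$. So the equation $\bar V(y',\chi(y'))=\bar V(0)$ defines a piecewise linear 2-Lipschitz function $\chi$ with $\chi(0)=0$. Put
$$f(z):=\big(f^\circ(z),\ \varphi_0(z)+\chi(f^\circ(z))\big).$$
Then $\Psi(z,f(z))=\bar V(0)$, so $F\equiv v^*$. Assumptions 2.1 and 2.2 hold once $K_0$ is large enough.

*Step 3: a margin at the test points.* We claim that if $\hat e^k\in E$, then
$$b_{\bar a,\bar l}\big(\bar z^l,f(\bar z^l)+\hat e^k\big)\le H\big(\bar z^l,f(\bar z^l)+\hat e^k\big)-\kappa\qquad\forall\bar a\in E,\ \bar l\ne l.\tag{4.1}$$
Write $a=\hat e^k$. If $\bar a=a$, or if $\varsigma=0$, Lemma 4.1(b) gives $b_{\bar a,\bar l}\le b_{\bar a,l}-\kappa$ at this point.

In the remaining case, let $r:=\|a-\bar a\|\ge\rho$ and $\tilde y:=(f^\circ(\bar z^l),\chi(f^\circ(\bar z^l)))$. Then $\|\tilde y\|\le6\sqrt{m\kappa}\le\rho/8$, and $\varphi_1$ is $\rho/(4B)$-Lipschitz. Hence
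$$V_a(\tilde y+a)-V_{\bar a}(\tilde y+a)\ge\frac1B\Big(\frac{r^2}2-\frac{r\rho}8-\frac{r\rho}4\Big)\ge\frac{\rho^2}{8B}\ge\kappa.$$
At the point in (4.1), $H$ is at least $V_a(\tilde y+a)$ and $b_{\bar a,\bar l}$ is at most $V_{\bar a}(\tilde y+a)$. This proves the claim.

*Step 4: proof of (a).* The single-cut model lies below the multi-cut model formed from the same dual vectors, so it suffices to treat the latter. Suppose each scenario has at most $N'$ dual vectors, and consider a scenario with $\hat e^k\in E$.

By (4.1), the cut of $\pi\in\Pi$ has error less than $\kappa/2$ at $\bar z^l$ only if $\pi(E\times\{l\})>1/2$. For each $\pi$, this happens for at most one $l$. So this scenario has error at least $\kappa/2$ at no fewer than $|\mathcal L|-N'$ test points.

Since $F\equiv v^*$, the master value can reach $v^*-\varepsilon$ only if the average error over the scenarios is at most $\varepsilon$ at every test point. Summing over the test points gives
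$$\mu(|\mathcal L|-N')\kappa/2\le|\mathcal L|\,\varepsilon,$$
that is, $N'\ge|\mathcal L|/2$.

*Step 5: proof of (b).* Let instance $l^*\in\mathcal L$ be obtained by deleting the rows $b_{a,l^*}$, $a\in E$, and let $F_{l^*}$ be its objective. Because $|\mathcal L_0|\ge2$, this deletion does not change $\Lambda$. By (4.1), $F_{l^*}(\bar z^{l^*})\le v^*-4\varepsilon$. So an $\varepsilon$-optimal decision $\hat z$ for instance $l^*$ must satisfy $v^*-F_{l^*}(\hat z)\ge3\varepsilon$.

Fix $\hat z$ and a scenario. Its recourse value can drop for only one $l^*$, namely the index of its first maximizing row. By Lemma 4.1(d), it then drops by at most $48\kappa$. Hence
$$\sum_{l^*}\big(v^*-F_{l^*}(\hat z)\big)\le48\kappa,$$
and $\hat z$ is $\varepsilon$-optimal for at most $64/\mu$ of the instances.

Now fix the method's random seed and run it on the instance with no deletion. Its answers involve at most $Q$ indices in $\mathcal L$. For every other $l^*$, the run on instance $l^*$ is identical and has the same output. The method therefore succeeds on at most $Q+64/\mu$ instances. Averaging over the seed and over $l^*$ proves (b). ∎

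Part (a) covers any stabilization of the trial points and any rule for selecting dual solutions. Part (b) shows that the difficulty concerns finding a good decision as well as certifying one.

The next construction chooses the LP without seeing the residuals.

**Proposition 4.4.** For every $n$ and $\varepsilon\in(0,1]$, there is a second-stage problem with the following property. For every list of $n$ residuals of norm at most $B$, there is a ReLU model $f$ such that Assumptions 2.1 and 2.2 hold with $K=K_0(d,m,B)$ and the single-cut variant has $N\ge c\,\mathcal N(\varepsilon,n^{-2})$.

*Proof.* We may assume $\kappa:=4\varepsilon\le1/16$. Apply Lemma 4.1 with $\varsigma=1/n$, and let
$$H(z,y):=\varphi_0(z)+n\varphi_1(y')-y_m,$$
written as an LP with one row for each $l\in\mathcal L$. Define $f$ by
$$f(z)':=f^\circ(z)-(\hat e^1)',\qquad f_m(z):=\varphi_0(z)+\sum_k\varphi_1\big(f(z)'+(\hat e^k)'\big).$$
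Then $F$ is constant. The assumptions hold because the partial derivatives of $n\varphi_1$ lie in $[0,1]$.

An aggregated cut is formed from probability vectors $\pi^1,\dots,\pi^n$ on $\mathcal L$. Let $\bar\pi$ be their average. By Lemma 4.1(b), the error of the cut at $\bar z^l$ is at least
$$\kappa\big(1-\bar\pi(\{l^0\}\times\mathcal L_1)\big)+\kappa\big(1-\pi^1(\mathcal L_0\times\{l^1\})\big).$$
This is less than $\kappa/2$ for at most one $l$. Termination requires error at most $\varepsilon<\kappa/2$ at every test point, so $N\ge|\mathcal L|$. ∎

### 4.3. Sharp Rate

For given residuals $\hat e=(\hat e^1,\dots,\hat e^n)$, let $N^*(\hat e,\varepsilon)$ be the supremum of $N$ over all instances that have these residuals and satisfy Assumptions 2.1 and 2.2.

**Theorem 4.5 (Sharp rate).** Let $d_y\ge2$ and $K\ge K_0(d_z,d_y,2B)$, and suppose Assumption 3.8 holds.

(a) With probability at least $1-Cn\exp(-n^{1/d_y})$, all residuals with $\max_k\|\hat e^k-e^k\|\le Bn^{-1/d_y}$ and all $\varepsilon\in(0,1]$ satisfy
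$$N^*(\hat e,\varepsilon)\ \asymp\ \varepsilon^{-d_z/2}+n^{-(2\gamma-d_z)/d_y}\,\varepsilon^{-\gamma}.$$
On the same event, a randomized black-box method needs at least this order of queries, in the worst case, to find an $\varepsilon$-optimal decision with probability $1/2$, provided $\varepsilon\le c$.

(b) Suppose that $\hat e^k=e^k$ for all $k$, that $n\ge2$, and that $\mathcal Z$ and the second-stage problem are fixed before sampling. With probability at least $1-1/n$, every $f$ satisfying Assumption 2.2 and every $\varepsilon\in(0,1]$ satisfy
$$N\le C\,\mathcal N\big(\varepsilon,(\log n/n)^2\big).$$
For the single-cut variant and each $n$ and $\varepsilon$, there is a fixed second-stage problem for which, almost surely, some $f$ forces $N\ge c\,\mathcal N(\varepsilon,n^{-2})$.

*Proof.* Part (b) follows from Theorem 3.6 and Propositions 3.10 and 4.4. The upper bound in (a) follows from Theorem 3.6 and Proposition 3.9.

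For the lower bounds in (a), use the grid of side $\rho=n^{-1/m}$. At most $C_2n$ of its cubes meet $B\mathbb B$. The probability that the errors occupy fewer than $c_2n$ cubes is at most $2^{C_2n}(Bc_2)^n$. This is at most $\exp(-n)$ for a small constant $c_2$.

Outside this event, pick one error from each occupied cube. Each picked error is within distance $(2B+1)\rho$ of at most $C$ others. So we can greedily retain $\mu n$ errors that are pairwise at least $(2B+1)\rho$ apart, for a constant $\mu>0$. The corresponding residuals are at least $\rho$ apart, and all residuals have norm at most $2B$. Thus Assumption 4.2 holds, and Theorem 4.3 applies. ∎

## 5. Conclusion and Future Work

We replaced the finite convergence guarantee of [20] by a sharp iteration bound for Lipschitz regression models, bounded data, and $d_y\ge2$. Under the sampling assumptions of Theorem 4.5(a), the worst-case count has order $\varepsilon^{-d_z/2}$ for tolerances above $n^{-2/d_y}$. Below this threshold, the exponent rises to $\gamma$. No choice of trial points or dual solutions improves the order. Since an iteration solves $n$ subproblems, the algorithm is also within a factor $O(n)$ of the best black-box method.

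The lower bounds are worst-case statements. Their LPs and networks grow with $1/\varepsilon$, the LP of Theorem 4.3 depends on the residuals, and we do not claim that a particular training procedure returns these networks. Our upper bounds do not cover discontinuous models such as trees or uniform kernels, and they do not measure the cost of solving a master problem.

Two questions remain open. The first is the exact threshold for the multi-cut variant when the recourse problem is fixed before sampling; there, Theorem 4.5(b) gives only an upper bound. The second is the exponent when only a few of the decisions enter the regression model, as in the pricing application of [20].
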